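# Difference Target Propagation without Perfect Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Zhang, Fischer and Bengio proved that the target propagation update lies within 90 degrees of the back-propagation update. Their theorem needs perfect inverses, differentiable layers and a small target step, although their algorithm was designed for imperfect inverses and discrete units. We remove these hypotheses in two settings. For arbitrary weights with invertible Jacobians, we determine the exact worst-case angle in terms of the condition numbers and the errors of the inverses. For wide randomly initialized networks, we show that the cosine of the angle is asymptotically a product of one factor per layer. Every factor is positive when affine inverses are learned from the usual noisy reconstruction loss with weight decay. This holds for non-invertible layers, for every target step and, relative to a smoothed gradient, for discontinuous activations. Finally, on a new example the resulting targets lower the actual loss of a deep deterministic sign network.

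## 1 Introduction

Deep networks are trained almost entirely by back-propagation, which assigns credit by multiplying derivatives. This requires a feedback path that knows the transposed Jacobian of every layer, and it gives no signal through a unit whose output is discrete. Both facts matter for models of learning in the brain and for hardware that communicates in bits.

Target propagation [2, 3] sends desired states backwards instead, using an approximate inverse, or decoder, for each layer. Lee et al. [1] made it practical by training each decoder as part of a noisy auto-encoder and correcting its output by a difference term. Their main theorem bounds the angle $\alpha$ between the target propagation and back-propagation updates by $\cos\alpha\ge 1/K-o(1)$ as the target step tends to zero. Here $K$ is the condition number of the Jacobian of the layers above. The theorem assumes perfect inverses, for which the difference term vanishes. Their second theorem allows an imperfect inverse but treats a single layer.

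Most later guarantees change the feedback. Meulemans et al. [4] identified perfect inversion with Gauss–Newton targets, which give an acute angle in non-invertible networks as well. They showed that layer-wise decoders do not in general produce these targets, although they still descend in contracting linear networks, and they introduced a reconstruction loss that runs through all higher layers. Bengio [5] iterates approximate inverses, and Ernoult et al. [6] train decoders to match transposed Jacobians. Roulet and Harchaoui [7] bound the difference of the two updates by the failure of such a match. Castiglione et al. [8] handle finite steps and non-invertible layers with trust-region targets computed from Jacobians.

Closer to our setting, Shibuya et al. [9] use the trace of the auto-encoder Jacobian as a diagnostic, and Ishikawa et al. [10] derive infinite-width scalings for linear decoders. For discrete units there are heuristic targets [11] and descent results for the straight-through estimator, such as [12]. We know of no angle or descent guarantee for deep, non-linear, non-invertible networks whose decoders are learned from the layer-wise loss of [1].

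After fixing notation (section 2.1), we prove the optimal form of the theorem of [1] for imperfect inverses (section 2.2). It shows that in the worst case the inverses must be very accurate. We then compute the angle in wide random networks (section 2.3) and prove that learned decoders make it acute, with no assumption on their accuracy (section 2.4). Section 3 proves that the loss of a discrete network decreases. The results from section 2.3 on concern random initialization, with fixed depth and a fixed number of examples. All proofs are in the Appendix.

## 2 Target Propagation with Imperfect Inverses

### 2.1 Formulating targets and updates

We use the architecture of [1, Theorem 1]:
$$h_0=x,\qquad h_k=f_k(h_{k-1})=W_ks_k(h_{k-1})\in\mathbb R^{n_k},\qquad k=1,\dots,M .$$
Fix a layer $1\le i<M$ and put $F=f_M\circ\dots\circ f_{i+1}$. Let $L(h_M)$ be the loss and $l=\partial L/\partial h_M$. Given decoders $g_k$ and a step $\hat\eta>0$, difference target propagation sets
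$$\hat h_M=h_M-\hat\eta\,l,\qquad \hat h_{k-1}=h_{k-1}+g_k(\hat h_k)-g_k(h_k).\tag{1}$$
The purpose of a target, as formulated in [1], is that
$$L(F(\hat h_i))<L(F(h_i)).\tag{2}$$

Write $d_k=\hat h_k-h_k$ and $v=s_i(h_{i-1})$. When they exist, let $J_k$ be the Jacobian of $f_k$ at $h_{k-1}$ and $G_k$ that of $g_k$ at $h_k$. Put $A_k=J_M\cdots J_{k+1}$, with $A_M=I$. Up to positive factors, the two updates are
$$\delta W_i^{tp}=d_iv^T,\qquad \delta W_i^{bp}=-A_i^Tl\,v^T .$$
We assume $l\neq0$ and $v\neq0$, so their angle $\alpha$ is the angle between $d_i$ and $-A_i^Tl$. The Euclidean, operator and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.2 How accurate the inverses have to be

We measure the error of a decoder on the displacement that it actually transmits:
$$|J_kd_{k-1}-d_k|\le\varepsilon_k|d_k|,\qquad 0\le\varepsilon_k<1,\qquad k=i+1,\dots,M.\tag{3}$$
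This requires neither a small step nor a differentiable decoder. If the decoders are differentiable and $\hat\eta\to0$, the inequality holds with $\varepsilon_k=\|I-J_kG_k\|+o(1)$ whenever these norms are below one. That is the hypothesis of [1, Theorem 2].

**Theorem 1.** *Let $J_{i+1},\dots,J_M$ be invertible, let $K_k$ be the condition number of $A_k$, and put $K=K_i$. Assume (3) and define*
$$\Theta=\sum_{k=i+1}^M2\arctan\frac{K_k\,\varepsilon_k}{1+\sqrt{1-\varepsilon_k^2}} .$$

*(a) If $\Theta<\pi/2$, then*
$$\cos\alpha\ \ge\ \frac{2K\cos\Theta}{K^2+1+(K^2-1)\sin\Theta}\ >0.\tag{4}$$

*(b) Let any $K_i,\dots,K_{M-1}\ge1$ and any $\varepsilon_k\in[0,1)$ be given. There is a linear network of width two with these condition numbers, and linear decoders with $\|I-J_kG_k\|\le\varepsilon_k$, for which $\cos\alpha$ equals the fraction in (4) if $\Theta\le\pi/2$, and is negative if $\Theta>\pi/2$.*

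Thus an acute angle is guaranteed exactly when $\Theta<\pi/2$. For perfect inverses and $\hat\eta\to0$ we have $\Theta\to0$, and (4) becomes $2K/(K^2+1)$. This contains [1, Theorem 1] and improves its constant $1/K$. That special case is Kantorovich's inequality, and the proof of the general case uses the related inequality of Wielandt [13].

The theorem also shows that the hypothesis of [1, Theorem 2] does not give descent in a deep network. A single decoder with error above $2K_k/(K_k^2+1)$ can make the angle obtuse, and $K_k$ may grow exponentially with depth.

### 2.3 Difference target propagation in wide networks

The worst case requires errors that line up with singular directions of the higher layers. We now show that random initialization prevents this.

Fix $M$ and $N$, and let $n\to\infty$ with every $n_k/n$ tending to a positive limit. The columns of $H_0$ are deterministic inputs $x^1,\dots,x^N$, and $H_0^TH_0/n_0$ has a positive definite limit. The columns of $H_k$ are their states at layer $k$. The loss depends on $h_M$ through a readout $Rh_M$, where $R$ is deterministic and has a fixed number $p$ of orthonormal rows. Hence $l$ lies in the row space of $R$. Limits of random quantities are in probability. We make three assumptions.

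- **(W)** The $W_k$ are independent, and $OW_kO'$ has the law of $W_k$ for all orthogonal $O,O'$. Moreover $\|W_k\|_F^2/n_k\to w_k>0$, and $\|W_k\|^2\le\bar w$ with probability tending to one, for a constant $\bar w$.
- **(S)** The map $s_1$ is the identity. Each $s_k$ applies to every coordinate a non-decreasing, non-constant function with $|s_k(u)-s_k(u')|\le\mathrm{const}\,(1+|u-u'|)$.
- **(G)** For $k\ge2$, the matrix $W_k$ is independent of the lower weights and decoders. Given these, the law of $(W_k,G_k)$ depends only on $H_{k-1}$ and is invariant under $(W,G)\mapsto(OW,GO^T)$. Moreover $\|G_k\|=O_P(1)$.

Assumption (W) covers Gaussian weights and the orthogonal initialization of [1]. Assumption (S) covers tanh, ReLU, sign and quantizers. Assumption (G) says that a decoder is built from its own layer and prefers no basis for its input. The invariance holds, for example, for decoders $\bar s(Vh)$ trained by plain SGD on the reconstruction loss from a Gaussian $V$.

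Let $x=x^1$ and $G=G_{i+1}\cdots G_M$. For affine decoders, (1) gives $d_i=-\hat\eta Gl$ for every $\hat\eta$. For other differentiable decoders we take $\hat\eta\to0$, which gives the same direction.

Discontinuous layers need a substitute for the gradient. For $\rho\ge0$ and $\xi\sim N(0,I)$, let $C$ be the Jacobian at $h_i$ of the smoothed network $h\mapsto\mathbb E_\xi F(h+\rho\xi)$. From now on
$$\alpha=\angle(Gl,\;C^Tl).$$
We allow $\rho=0$ only if each $s_k$ is Lipschitz and $C^1$ outside a finite set. In that case $C=A_i$, and $\alpha$ is the angle of section 2.1.

The formula for $\alpha$ involves a diagonal matrix $D_k$ of slopes and a number $\chi_k>0$. For $\rho=0$ they are
$$D_k=\operatorname{diag}s_k'(h_{k-1}),\qquad\chi_k=\lim\|D_k\|_F^2/n_{k-1}.$$
For $\rho>0$ we use smoothed slopes. With $\zeta\sim N(0,1)$ and $\tau>0$, put
$$s^{[\tau]}(u)=\tfrac{d}{du}\,\mathbb E\,s(u+\tau\zeta)=\tau^{-1}\mathbb E[\zeta\, s(u+\tau\zeta)].$$
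Under (S) this function is continuous, bounded and strictly positive.

Consider the perturbed pass $a_i=h_i+\rho\xi$, $a_k=f_k(a_{k-1})$. By Lemma 2 in the Appendix, the Gram matrix of $[H_k,a_k]$ divided by $n_k$ has a deterministic positive definite limit. Write this limit as the covariance of $(Z,\langle b_k,Z\rangle+\tau_k\zeta)$, where $Z\sim N(0,\Sigma_k)$ is independent of $\zeta$ and $\Sigma_k=\lim H_k^TH_k/n_k$. Let $q_k(r)=\lim\langle a_k,a_k'\rangle/n_k$, where $a'$ is a second pass whose noise has correlation $r$ with $\xi$. Then set
$$D_k=\operatorname{diag}s_k^{[\tau_{k-1}]}(H_{k-1}b_{k-1}),\qquad \chi_k=\mathbb E\Big[s_k^{[t]}\big(\sqrt{q_{k-1}(0)}\,\zeta\big)^2\Big],\tag{5}$$
where $t^2=q_{k-1}(1)-q_{k-1}(0)$. In both cases put
$$\gamma_k=\operatorname{tr}(G_kW_kD_k)/n_k,\qquad \nu_k=\|G_k\|_F^2/n_k,\qquad\gamma=\prod_{k>i}\gamma_k,\qquad\nu=\prod_{k>i}\nu_k .$$

**Theorem 2.** *Assume (W), (S), (G), and $1/\nu_k=O_P(1)$ for $k>i$. Then, uniformly over non-zero $l$ in the row space of $R$,*
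$$\cos\alpha=\prod_{k=i+1}^Mc_k+o_P(1),\qquad c_k=\frac{\gamma_k}{\sqrt{\nu_kw_k\chi_k}}.\tag{6}$$
*For $\rho=0$ we have $c_k=\operatorname{tr}(J_kG_k)/(\|J_k\|_F\|G_k\|_F)+o_P(1)$.*

No condition number appears, and the layers may be rectangular or singular. For $\rho=0$, a factorization of this kind is suggested by the asymptotic freeness of layer Jacobians [14]. The proof has to deal in addition with decoders that depend on the weights and the data in an unspecified way, and with activations for which there is no chain rule.

If $\|I-J_kG_k\|\le\varepsilon<1$ for all $k$, then $\operatorname{tr}(J_kG_k)\ge(1-\varepsilon)n_k$. So the hypothesis of [1, Theorem 2], which is insufficient in the worst case, gives an acute angle here at every fixed depth, with probability tending to one. For perfect inverses, orthogonal weights and leaky ReLU of slope $a>0$, formula (6) gives the exact limit $(2a/(1+a^2))^{M-i}$.

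### 2.4 Training the inverses with the reconstruction loss

A ReLU or sign layer cannot be inverted, so we should not assume that its decoder is accurate. We let the reconstruction loss of [1], with weight decay, choose the decoder. Fix $\sigma,\lambda>0$ and a non-empty set $\mathcal T\subseteq\{1,\dots,N\}$. Let $g_k$ be the affine map, with slope $G_k$, that minimizes
$$\mathbb E\,|g_k(f_k(z))-z|^2+\lambda\|G_k\|_F^2,\qquad z=h^\mu_{k-1}+\sigma\xi,\quad\mu\text{ uniform in }\mathcal T.\tag{7}$$
The example being updated may or may not belong to $\mathcal T$.

Each diagonal entry of $D_k$ is a fixed function $D$ of the corresponding row of $H_{k-1}$. Define two more functions of a row,
$$\Delta(Z)=\frac1{|\mathcal T|}\sum_{\mu\in\mathcal T}s_k^{[\sigma]}(Z_\mu),\qquad\Lambda(Z)=\frac1{|\mathcal T|}\sum_{\mu\in\mathcal T}\operatorname{Var}_\zeta s_k(Z_\mu+\sigma\zeta).$$
Both are bounded by (S). Expectations in the next theorem are over $Z\sim N(0,\Sigma_{k-1})$.

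**Theorem 3.** *Assume (W) and (S). The decoders (7) satisfy the hypotheses of Theorem 2. Each $\gamma_k$ lies between two positive constants with probability tending to one, and*
$$c_k\ \ge\ \frac{\lambda}{\lambda+\bar w\sup\Lambda}\cdot\frac{\mathbb E[\Delta D]}{\sqrt{\chi_k\,\mathbb E[\Delta^2]}}-o_P(1).\tag{8}$$
*The leading term is a positive constant. Hence, for every $\hat\eta>0$, $\cos\alpha$ exceeds a positive constant with probability tending to one. If $W_k/\sqrt{w_k}$ is a square orthogonal matrix, then*
$$c_k\to\frac{\mathbb E[\Gamma D]}{\sqrt{\chi_k\,\mathbb E[\Gamma^2]}},\qquad\Gamma=\frac{\Delta}{\lambda+w_k\Lambda}.$$

The reason is that the injected noise is positively correlated with the response of any monotone unit. A similar correlation underlies weight mirrors [15].

Some assumption on the weights is necessary. Take identity activations, $N=1$ and $\lambda=\sigma^2$, so that $G_k=W_k^T(W_kW_k^T+I)^{-1}$. Let $i=M-2$, $u=(1,1)^T$, $W_{M-1}=uu^T$, $W_M=\operatorname{diag}(1,3)$ and $l=(2,-1)^T$. Then $A_i^Tl=-u$ and $Gl=0.14\,u$, so the angle is 180 degrees.

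## 3 Networks with Discrete Units

In a deterministic sign network the loss is piecewise constant, so an acute angle with a smoothed gradient does not by itself imply (2). We prove (2) directly for an example that the decoders have not seen.

Let $x$ be an additional input such that the Gram matrix of $x^1,\dots,x^N,x$, divided by $n_0$, has a positive definite limit. Define $D_k$ and $\gamma$ as in section 2.3, using (5) with the forward pass of $x$ in place of the perturbed pass. Let $L(h_M)=\ell(Rh_M+\beta)$, where $\ell\in C^1(\mathbb R^p)$. The output bias $\beta$ is drawn independently of the network from a fixed bounded density.

**Theorem 4.** *Assume (W), (S) and (G), let the decoders be affine, and let $W_i$ have i.i.d. Gaussian entries. For every fixed $\hat\eta>0$, the target (1) satisfies*
$$RF(\hat h_i)=RF(h_i)-\hat\eta\gamma\,\nabla\ell+o_P(1),\tag{9}$$
*where $\nabla\ell$ is evaluated at $Rh_M+\beta$. Suppose also that the decoders are given by (7), and that $\nabla\ell$ is Lipschitz and almost everywhere non-zero. Then there are constants $\eta_0,c>0$ such that, for every fixed $\hat\eta\in(0,\eta_0]$,*
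$$L(F(\hat h_i))\le L(F(h_i))-c\,\hat\eta\,|\nabla\ell|^2+o_P(1),$$
*and (2) holds with probability tending to one.*

Squared error and softmax cross-entropy both qualify. Nothing is smoothed in this theorem: $F$ is the actual network, and all of its activations may be sign functions. The update $W_i\leftarrow W_i+\delta W_i^{tp}/|v|^2$ moves $h_i$ exactly to $\hat h_i$, so the theorem describes one step of the algorithm at layer $i$.

## 4 Conclusion

Perfect inverses are not needed for target propagation to descend. For arbitrary weights with invertible Jacobians, the tolerance for imperfect inverses is exactly $\Theta<\pi/2$. In wide random networks the angle is a product of layer-wise factors, and affine decoders learned from the reconstruction loss make every factor positive, also for rectified and discrete units.

As in [1], the statements concern one example and one layer at a time. We have not proved that the alignment persists during training, or that the factors are positive for trained non-linear decoders.

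# Appendix

## A Proof of Theorem 1

We need the following case of the generalized Wielandt inequality [13].

**Lemma 1.** *Let $A$ have condition number $K$, and let $\theta=\angle(u,u')$ satisfy $K\tan(\theta/2)<1$. Then $\tan\frac12\angle(Au,Au')\le K\tan(\theta/2)$.*

*Proof.* Take $|u|=|u'|=1$, and put $y=Au$, $y'=Au'$. Then
$$\frac{|y-y'|}{|y+y'|}\le K\frac{|u-u'|}{|u+u'|}=K\tan\frac\theta2<1,$$
so $\langle y,y'\rangle>0$. Hence $c=2\langle y,y'\rangle/(|y|^2+|y'|^2)$ is at most $\cos\angle(y,y')$. Therefore
$$\tan^2\tfrac12\angle(y,y')\le\frac{1-c}{1+c}=\frac{|y-y'|^2}{|y+y'|^2}.\qquad\square$$

Put $\theta_k=\arcsin\varepsilon_k$ and $\varphi_k=2\arctan(K_k\tan(\theta_k/2))$, so that $\Theta=\sum_k\varphi_k$. Put $t=\tan(\pi/4-\Theta/2)$.

**(a)** By (3) and induction, every $d_k$ is non-zero and $\angle(J_kd_{k-1},d_k)\le\theta_k$. Since $\varphi_k<\pi/2$, Lemma 1 applies to $A_k$ and gives $\angle(A_{k-1}d_{k-1},A_kd_k)\le\varphi_k$. As $A_Md_M=-\hat\eta l$, the triangle inequality for angles yields
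$$\angle(A_id_i,-l)\le\Theta .$$
In particular $\langle d_i,-A_i^Tl\rangle>0$, so $\omega=\pi/2-\alpha$ lies in $(0,\pi/2]$.

We claim that $K\tan(\omega/2)\ge t$. This is clear if $K\tan(\omega/2)\ge1$. Otherwise $\omega<\pi/2$, so the projection $y$ of $d_i$ on the hyperplane $(A_i^Tl)^\perp$ is non-zero and $\angle(d_i,y)=\omega$. Since $A_iy\perp l$, we have $\angle(A_id_i,A_iy)\ge\pi/2-\Theta$. Lemma 1 now gives the claim.

The function $2u/(1+u^2)$ increases on $[0,1]$, so
$$\cos\alpha=\sin\omega\ge\frac{2Kt}{K^2+t^2}.$$
Substituting $t=\cos\Theta/(1+\sin\Theta)$ gives (4).

**(b)** Let $Q_\psi$ be the rotation of the plane by $\psi$, and let $u(\psi)=Q_\psi(1,0)^T$. The matrix $S(\psi,K)=Q_\psi\operatorname{diag}(1,K)Q_{-\psi}$ has condition number $K$. It sends the directions $u(\psi\pm\theta/2)$ to the directions $u(\psi\pm\arctan(K\tan(\theta/2)))$.

Put $\Theta_k=\sum_{j>k}\varphi_j$ and $\psi_k=\Theta_k+\varphi_k/2$. Let $A_k=S(\psi_k,K_k)$ for $k>i$, so that $A_M=I$, and let $A_i=S(\pi/4+\Theta/2,K)$. Take identity activations, $l=-u(0)$, and
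$$W_k=A_k^{-1}A_{k-1},\qquad G_k=\cos\theta_k\;W_k^{-1}Q_{\theta_k}\qquad(k>i).$$
The products of Jacobians are then the prescribed $A_k$, and $\|I-W_kG_k\|=\sin\theta_k=\varepsilon_k$.

We show by downward induction that $A_kd_k$ has direction $u(\Theta_k)$. This holds for $k=M$. If it holds for some $k>i$, then $d_k$ has direction $u(\psi_k-\theta_k/2)$. So $W_kd_{k-1}$ has direction $u(\psi_k+\theta_k/2)$, and $A_{k-1}d_{k-1}=A_kW_kd_{k-1}$ has direction $u(\Theta_{k-1})$.

Thus $A_id_i$ has direction $u(\Theta)$, and $\cos\alpha$ has the sign of $\cos\Theta$. Suppose $\Theta\le\pi/2$. The preimages of $u(\Theta)$ and $u(\pi/2)$ under $A_i$ make an angle $\omega$ with $K\tan(\omega/2)=t$. The second preimage spans $(A_i^Tl)^\perp$, so $\cos\alpha=\sin\omega=2Kt/(K^2+t^2)$. If $\Theta>\pi/2$, first decrease the $\varepsilon_k$, if necessary, until $\pi/2<\Theta<\pi$. The construction then gives $\cos\alpha<0$. $\square$

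## B Proof of Theorem 2

The idea is to write the alignment as a trace and to evaluate it by sending the same noise *forwards* through the network and through the transposed decoders. This avoids differentiating an activation.

Call a random matrix $X$ with $m$ rows *isotropic* if $OX$ has the law of $X$ for every orthogonal $O$. Its *Gram limit* is the limit of $X^TX/m$. The number of columns is always fixed, and we ignore events whose probability tends to zero.

For a uniformly random orthonormal pair $y,y'\in\mathbb R^m$, the standard moment formulas bound both $\operatorname{Var}(y^TBy)$ and $\mathbb E(y^TBy')^2$ by $2\|B\|_F^2/m^2$. Splitting $u'$ along $u$ and $u^\perp$ then gives, for Haar-distributed $O$,
$$\mathbb E\Big(u^TOBO^Tu'-\langle u,u'\rangle\frac{\operatorname{tr}B}m\Big)^2\le\frac{4|u|^2|u'|^2\|B\|_F^2}{m^2}.\tag{A-1}$$
Apply this to $B=W_k^TW_k$ and the coordinate vectors, using (W). For any diagonal $Q$ with bounded entries we get
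$$\operatorname{tr}(QW_k^TW_k)/n_k=w_k\operatorname{tr}(Q)/n_{k-1}+o_P(1).\tag{A-2}$$

The first lemma is the usual covariance recursion for wide networks; compare [16].

**Lemma 2.** *Let $X$ be isotropic with deterministic Gram limit $\Sigma$, and let $Z\sim N(0,\Sigma)$.*

*(i) The empirical law of the rows of $X$ tends to the law of $Z$ in the quadratic Wasserstein distance. Hence the row average of a function $\phi$ tends to $\mathbb E\phi(Z)$, provided that $\phi$ grows at most quadratically and is almost surely continuous at $Z$.*

*(ii) Suppose that $\Sigma$ has positive diagonal, $s$ satisfies (S), and $W_k$ is independent of $X$. Then $W_ks(X)$ is isotropic with Gram limit $w_k\mathbb E[s(Z)s(Z)^T]$. This limit is positive definite if $\Sigma$ is.*

*Proof.* An isotropic matrix can be represented as
$$X=\Xi(\Xi^T\Xi)^{-1/2}(X^TX)^{1/2},\tag{A-3}$$
with $\Xi$ standard Gaussian and independent of $X^TX$. Thus $\|X-\Xi\Sigma^{1/2}\|_F=o_P(\sqrt m)$, and the law of large numbers gives (i).

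A monotone function has countably many discontinuities, so (i) gives the Gram limit of $s(X)$. Then (A-1) with $B=W_k^TW_k$ gives that of $W_ks(X)$.

Finally, suppose that $\Sigma$ is positive definite and $\sum_\mu c_\mu s(Z_\mu)=0$ almost surely. The identity then holds Lebesgue almost everywhere, hence also for independent Gaussian coordinates. Taking the variance gives $c=0$. $\square$

By (A-1), the isotropic matrix $H_1=W_1H_0$ has a positive definite Gram limit. Induction with Lemma 2 gives all the limits used in section 2.3.

The next lemma uses conditioning on forward states, as in [17].

**Lemma 3.** *Let $[H,a,e]\in\mathbb R^{m\times(N+2)}$ be isotropic, and let $H$ have a positive definite Gram limit. Suppose $|a|,|e|=O_P(\sqrt m)$ and $H^Te=o_P(m)$. Let $B$ be independent of $(a,e)$ given $H$, with $\|B\|=O_P(1)$.*

*(i) We have $e^TBa=\langle e,a\rangle\operatorname{tr}(B)/m+o_P(m)$.*

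*(ii) Suppose that $s$ satisfies (S), and that the Gram limit of $[H,a]$ is the covariance of $(Z,\langle b,Z\rangle+\tau\zeta)$ with $\tau>0$. Then*
$$e^TBs(a)=\langle e,a\rangle\operatorname{tr}(BD)/m+o_P(m),\qquad D=\operatorname{diag}s^{[\tau]}(Hb).$$

*Proof.* Let $P$ project on the orthogonal complement of the columns of $H$. Then $|e-Pe|=o_P(\sqrt m)$, so we may replace $e$ by $Pe$. Given $(H,B)$, the law of $(a,e)$ is invariant under orthogonal maps that fix the columns of $H$. We may therefore apply a Haar-distributed map of this kind to $(a,e)$.

(i) By (A-1) in the range of $P$,
$$(Pe)^TBPa=\langle Pe,Pa\rangle\operatorname{tr}(PBP)/(m-N)+O_P(\sqrt m).$$
The term $(Pe)^TB(a-Pa)$ pairs a uniformly oriented vector with a fixed one, both of length $O_P(\sqrt m)$. It is therefore $O_P(\sqrt m)$. Since $\operatorname{tr}(PBP)=\operatorname{tr}B+O_P(1)$, part (i) follows.

(ii) Put $z=Pa$. Then $|z|^2/m\to\tau^2$ and $|a-z-Hb|=o_P(\sqrt m)$. Write $Pe=cz+e'$ with $e'\perp z$, so that
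$$c=\langle e,a\rangle/(m\tau^2)+o_P(1).$$
Given $(H,B,a)$, the vector $e'$ is uniformly oriented in the complement of the columns of $[H,a]$. Hence $e'^TBs(a)=O_P(\sqrt m)$. It remains to show that
$$z^TBs(a)=\tau^2\operatorname{tr}(BD)+o_P(m).$$

Given $(H,B)$, the direction of $z$ is uniform in the range of $P$. Realize it as the direction of $P\xi$, with $\xi$ standard Gaussian and independent of $(H,B)$. Put $a^*=Hb+\tau\xi$. Then $|z-\tau\xi|$ and $|a-a^*|$ are $o_P(\sqrt m)$.

By Lemma 2(i), the empirical law of the pairs $(a_j,a_j^*)$ tends in Wasserstein distance to that of $(U,U)$, where $U$ is a non-degenerate Gaussian. Since $s$ is almost surely continuous at $U$ and grows at most linearly, $|s(a)-s(a^*)|=o_P(\sqrt m)$. Thus
$$z^TBs(a)=\tau\,\xi^TBs(a^*)+o_P(m).$$

Condition on $(H,B)$ and write $s(a^*)=\bar y+y$, where $\bar y$ is the mean. The term $\xi^TB\bar y$ is centered, with variance $|B\bar y|^2=O_P(m)$. The pairs $(\xi_j,y_j)$ are independent and centered, and $|y_j|\le\mathrm{const}\,(1+|\xi_j|)$ by (S). So $\xi^TBy$ has mean $\tau\operatorname{tr}(BD)$ and variance at most $\mathrm{const}\,\|B\|_F^2=O_P(m)$. $\square$

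**Lemma 4.** *Let $a_i$ and $\xi$ be functions of the layers up to $i$ and of randomness independent of the network. Suppose that $[H_i,a_i,\xi]$ is isotropic and that $[H_i,a_i]$ has a positive definite Gram limit. Suppose that $\xi$ is standard Gaussian and independent of $(H_i,(W_k,G_k)_{k>i})$. Define $D_k$ by (5) from the pass $a_k=f_k(a_{k-1})$. Then*
$$\frac{\langle G^T\xi,F(a_i)\rangle}{n_M}=\gamma\,\frac{\langle\xi,a_i\rangle}{n_i}+o_P(1),\qquad\frac{|G^T\xi|^2}{n_M}=\nu+o_P(1).$$

*Proof.* Put $e_i=\xi$ and $e_k=G_k^Te_{k-1}$, so that $e_M=G^T\xi$. By (G), each $[H_k,a_k,e_k]$ is isotropic, and $(W_k,G_k)$ is independent of $(a_{k-1},e_{k-1})$ given $H_{k-1}$. All columns have length $O_P(\sqrt n)$. By the independence of $\xi$,
$$H_k^Te_k=(G_{i+1}\cdots G_kH_k)^T\xi=O_P(\sqrt n).$$
Lemma 3(ii) with $B=G_kW_k$ gives
$$\langle e_k,a_k\rangle/n_k=\gamma_k\langle e_{k-1},a_{k-1}\rangle/n_{k-1}+o_P(1).$$
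Lemma 3(i) with $B=G_kG_k^T$ and $a=e=e_{k-1}$ gives
$$|e_k|^2/n_k=\nu_k|e_{k-1}|^2/n_{k-1}+o_P(1).$$
All factors are $O_P(1)$, so we can iterate both relations. $\square$

*Proof of Theorem 2.* We will show that
$$\frac{\operatorname{tr}(CG)}{n_M}=\gamma+o_P(1),\qquad\frac{\|G\|_F^2}{n_M}=\nu+o_P(1),\qquad\frac{\|C\|_F^2}{n_M}\to\prod_{k>i}w_k\chi_k,\tag{A-4}$$
and that $\|CC^T\|_F=o_P(n)$.

These facts imply the theorem. Since $\|G\|=O_P(1)$, each $B\in\{CG,G^TG,CC^T\}$ then has $\|B\|_F=o_P(n)$. Replacing $(W_M,G_M)$ by $(OW_M,G_MO^T)$ preserves the law of the network and turns $B$ into $OBO^T$. So (A-1) gives
$$RBR^T=(\operatorname{tr}B/n_M)\,I_p+o_P(1).\tag{A-5}$$
Inserting this in $\cos\alpha=l^TCGl/(|C^Tl|\,|Gl|)$ proves (6), uniformly in $l$.

Below we average several $o_P(1)$ errors over auxiliary Gaussian vectors, with the network held fixed. Each such error is bounded by an $O_P(1)$ function of the network times a polynomial in the squared lengths of these vectors divided by $n$. By uniform integrability, the average is still $o_P(1)$.

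*The case $\rho>0$.* Let $a_i=h_i+\rho\xi$ and $a_M=F(a_i)$. Differentiating the Gaussian density gives $C=\rho^{-1}\mathbb E_\xi[a_M\xi^T]$. Hence
$$\operatorname{tr}(CG)=\rho^{-1}\mathbb E_\xi\langle G^T\xi,a_M\rangle,\qquad\|G\|_F^2=\mathbb E_\xi|G^T\xi|^2 .$$
Since $\langle\xi,a_i\rangle/n_i\to\rho$, Lemma 4 gives the first two statements of (A-4).

For the third, let $S_n(r)$ be the noise average of $\langle a_M,a_M'\rangle/n_M$ for two passes with noise correlation $r\in[0,1]$. Then $S_n(r)\to q_M(r)$. The Hermite expansion of $a_M$ in $\xi$ shows that $S_n$ is a power series with non-negative coefficients, whose linear coefficient is $\rho^2\|C\|_F^2/n_M$. Therefore, for $0<r\le1$,
$$0\le\frac{S_n(r)-S_n(0)}r-\frac{\rho^2\|C\|_F^2}{n_M}\le rS_n(1).\tag{A-6}$$

By Lemma 2, $q_i(r)=q_i(0)+\rho^2r$ and $q_k(r)=w_k\Psi_k(q_{k-1}(r))$. Here $\Psi_k(q)=\mathbb E[s_k(U)s_k(U')]$ for centered Gaussians of variance $q_{k-1}(1)$ and covariance $q$. If $s_k(\sqrt{q_{k-1}(1)}\,\cdot)$ has normalized Hermite coefficients $\omega_j$, then
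$$\Psi_k(q)=\sum_{j\ge0}\omega_j^2\,\big(q/q_{k-1}(1)\big)^j.\tag{A-7}$$
We have $0\le q_{k-1}(0)<q_{k-1}(1)$, by (A-7) and the positive definiteness in Lemma 2. Termwise differentiation gives
$$\Psi_k'(q_{k-1}(0))=\sum_{j\ge1} j\,\omega_j^2\,q_{k-1}(0)^{j-1}/q_{k-1}(1)^j=\chi_k,$$
where the last equality is Parseval's identity for the function in (5). Hence $q_M'(0)=\rho^2\prod_{k>i}w_k\chi_k$. Letting $n\to\infty$ and then $r\to0$ in (A-6) completes (A-4).

Let $V=\operatorname{Cov}_\xi(a_M)$. Bessel's inequality gives $0\preceq\rho^2CC^T\preceq V$. Take two passes with independent noise and common mean $\bar a$. Expanding $\langle a_M,a_M'\rangle$ around $\bar a$ gives uncorrelated terms, so
$$\|V\|_F^2=\mathbb E\langle a_M-\bar a,a_M'-\bar a\rangle^2\le\operatorname{Var}\langle a_M,a'_M\rangle=o_P(n^2).$$
The moments here are over the noise, and the last step uses $\langle a_M,a_M'\rangle/n_M\to q_M(0)$. Thus $\|CC^T\|_F=o_P(n)$.

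*The case $\rho=0$.* Now $J_k=W_kD_k$ and $\|C\|=O_P(1)$, so $\|CC^T\|_F=O_P(\sqrt n)$. By (A-2) and Lemma 2(i), $\|J_k\|_F^2/n_k\to w_k\chi_k$. This also proves the last assertion of the theorem.

Put $a_i=e_i=\xi$, $a_k=J_ka_{k-1}$ and $e_k=G_k^Te_{k-1}$. The hypotheses of Lemma 3(i) hold as in the proof of Lemma 4, and now $H_k^Ta_k=O_P(\sqrt n)$ as well. Apply it layer by layer to $\langle e_k,a_k\rangle$, $|e_k|^2$ and $|a_k|^2$, with $B=G_kJ_k$, $G_kG_k^T$ and $J_k^TJ_k$ respectively. Since $a_M=C\xi$ and $e_M=G^T\xi$, averaging over $\xi$ gives (A-4). $\square$

## C Proof of Theorem 3

Write $W=W_k$ and $s=s_k$. We use $\Delta$ and $\Lambda$ also for the diagonal matrices obtained by applying these functions to the rows of $H_{k-1}$. The minimizer of (7) has slope
$$G_k=\operatorname{Cov}(z,s(z))\,W^T\big(W\operatorname{Cov}(s(z))W^T+\lambda I\big)^{-1}.$$
It is a function of $(W,H_{k-1})$, and it becomes $G_kO^T$ when $W$ becomes $OW$. This gives all of (G) except the norm bound.

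Let $H$ consist of the columns of $H_{k-1}$ indexed by $\mathcal T$, and put $\bar s(u)=\mathbb Es(u+\sigma\zeta)$. Let the columns of $E$ be an orthonormal basis of the vectors in $\mathbb R^{|\mathcal T|}$ with zero sum. Put $X=HE/\sqrt{|\mathcal T|}$ and $Y=\bar s(H)E/\sqrt{|\mathcal T|}$. Conditioning on $\mu$ gives
$$\operatorname{Cov}(z,s(z))=\sigma^2\Delta+XY^T,\qquad\operatorname{Cov}(s(z))=\Lambda+YY^T.$$
With $T=W\Lambda W^T+\lambda I$ and $U=WY$, it follows that
$$G_k=\sigma^2\Delta W^T(T+UU^T)^{-1}+X(I+U^TT^{-1}U)^{-1}U^TT^{-1}.$$
If $|\mathcal T|=1$, the matrices $X$, $Y$ and $U$ are absent.

We have $\lambda I\preceq T\preceq\lambda^*I$, where $\lambda^*=\lambda+\bar w\sup\Lambda$. So the first term has bounded norm. The function $\bar s$ satisfies (S), so $U$ has a positive definite Gram limit by Lemma 2. Hence $\|(I+U^TT^{-1}U)^{-1}\|=O_P(1/n)$, while $\|X\|,\|U\|=O_P(\sqrt n)$. The second term therefore has norm $O_P(1)$, and (G) holds.

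Put $G^\circ=\sigma^2\Delta W^TT^{-1}$. The difference $G_k-G^\circ$ has rank at most $2N$ and norm $O_P(1)$. Replacing $G_k$ by $G^\circ$ thus changes $\gamma_k$ and $\nu_k$ by $o_P(1)$. Now
$$\operatorname{tr}(G^\circ WD_k)=\sigma^2\sum_j\Delta_{jj}(D_k)_{jj}\,(W^TT^{-1}W)_{jj},$$
and all the weights $\Delta_{jj}(D_k)_{jj}$ are non-negative. The bounds on $T$, together with (A-2) and Lemma 2(i), give
$$\frac{\sigma^2w_k\mathbb E[\Delta D]}{\lambda^*}-o_P(1)\le\gamma_k\le\frac{\sigma^2w_k\mathbb E[\Delta D]}{\lambda}+o_P(1),\qquad\nu_k\le\frac{\sigma^4w_k\mathbb E[\Delta^2]}{\lambda^2}+o_P(1).\tag{A-8}$$

The function $\Delta$ is strictly positive. So is $D$ whenever it has the form (5), which includes the setting of Theorem 4. For $\rho=0$, the function $D$ is non-negative and is positive on a set of positive measure, because $s$ is Lipschitz, non-decreasing and non-constant. Thus $\mathbb E[\Delta D]>0$ in all cases.

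The bounds on $\gamma_k$ and inequality (8) follow from (A-8). Cauchy–Schwarz gives $\gamma_k^2\le\nu_k\|WD_k\|_F^2/n_k$, so $1/\nu_k=O_P(1)$.

If $W/\sqrt{w_k}$ is square and orthogonal, then $G^\circ=\sigma^2\Gamma W^T$ with $\Gamma=\Delta(\lambda I+w_k\Lambda)^{-1}$. Hence $\gamma_k\to\sigma^2w_k\mathbb E[\Gamma D]$ and $\nu_k\to\sigma^4w_k\mathbb E[\Gamma^2]$, which gives the stated limit. $\square$

## D Proof of Theorem 4

We first treat a deterministic output error. Fix $u\in\mathbb R^p$ and put $d=-\hat\eta GR^Tu$. Steps 1 to 3 prove that
$$RF(h_i+d)-RF(h_i)+\hat\eta\gamma u\to0.\tag{A-9}$$
They compare both states with a third one by a change of measure, as in Le Cam's third lemma [18].

**Step 1: a nearby state.** Split $v$ into its projection on the columns of $s_i(H_{i-1})$ and the orthogonal remainder. Since $W_i$ is Gaussian, this gives
$$h_i=H_ib^{(n)}+\tau^{(n)}\xi_0,$$
where $b^{(n)}\to b_i$ and $\tau^{(n)}\to\tau_i>0$ depend only on the layers below $i$. The vector $\xi_0$ is standard Gaussian and independent of those layers and $H_i$. By (G), it remains independent when the pairs $(W_k,G_k)_{k>i}$ are added to this list. In particular it is independent of $(F,d,\gamma)$.

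Fix $r\in(0,1)$. Using extra randomness, write $\xi_0=r\xi'+\sqrt{1-r^2}\,\xi$, where $\xi$ and $\xi'$ are independent standard Gaussians with the same independence properties as $\xi_0$. Put
$$h'=H_ib^{(n)}+\tau^{(n)}\xi',\qquad\kappa_n=\tau^{(n)}\sqrt{1-r^2}\to\kappa>0 .$$
By Lemma 2, $|F(h_i)-F(h')|^2/n_M$ tends to a constant $\delta(r)$. A series of the form (A-7) is continuous up to correlation one, so $\delta(r)\to0$ as $r\to1$.

**Step 2: a Gaussian limit.** Lemma 4 with $a_i=h_i$ gives $\langle G^T\xi,F(h_i)\rangle/n_M=\kappa\gamma+o_P(1)$. Since $\xi$ is independent of $GF(h')$, we also have $\langle G^T\xi,F(h')\rangle=O_P(\sqrt n)$. Thus the Gram matrix of $[F(h_i)-F(h'),\,G^T\xi]$, divided by $n_M$, equals
$$\begin{pmatrix}\delta(r)&\kappa\gamma\\ \kappa\gamma&\nu\end{pmatrix}+o_P(1).\tag{A-10}$$
Rotating the last layer as in (G) rotates this pair of vectors and leaves $(\gamma,\nu)$ unchanged. So the pair is isotropic given $(\gamma,\nu)$.

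The sequence $(\gamma,\nu)$ is tight. Pass to any subsequence along which it converges in law, and put $Y=R(F(h_i)-F(h'))$. By (A-3), $(Y,RG^T\xi,\gamma,\nu)$ converges in law. In the limit, given $(\gamma,\nu)$, the $p$ rows of $[Y,RG^T\xi]$ are independent centered Gaussians with the covariance in (A-10).

Put
$$J=\langle\xi,d\rangle/\kappa_n=-\hat\eta\,u^TRG^T\xi/\kappa_n .$$
In the limit, given $(\gamma,\nu)$, we have $\operatorname{Cov}(Y,J)=-\hat\eta\gamma u$ and $\operatorname{Var}J=\hat\eta^2|u|^2\nu/\kappa^2$. By (A-4) and (A-5) for $G^TG$, which do not involve $x$,
$$|d|^2/\kappa_n^2=\hat\eta^2|u|^2\nu/\kappa^2+o_P(1).$$

**Step 3: change of measure.** Replacing $\xi$ by $\xi+d/\kappa_n$ turns $h_i$ into $h_i+d$ and leaves $h'$ fixed. Since $\xi$ is independent of everything else involved, every bounded continuous $\phi$ satisfies
$$\mathbb E\,\phi\big(RF(h_i+d)-RF(h')+\hat\eta\gamma u\big)=\mathbb E\Big[\phi(Y+\hat\eta\gamma u)\,e^{J-|d|^2/(2\kappa_n^2)}\Big].$$
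The exponential is non-negative, has mean one, and converges in law to a variable of mean one. It is therefore uniformly integrable, and we may pass to the limit.

Tilting the conditional Gaussian law by $e^{J-\operatorname{Var}J/2}$ shifts the mean of $Y$ by $\operatorname{Cov}(Y,J)=-\hat\eta\gamma u$ and preserves its covariance. Hence
$$RF(h_i+d)-RF(h')+\hat\eta\gamma u\ \Rightarrow\ N(0,\delta(r)I_p).$$
The vector $Y$ has the same limit. This limit does not depend on the subsequence, so both convergences hold along the whole sequence.

The left side of (A-9) is the difference of these two vectors. For every $t>0$, the probability that its length exceeds $2t$ therefore has upper limit at most $2p\,\delta(r)/t^2$. It does not depend on $r$, so letting $r\to1$ proves (A-9).

**Step 4: the actual output error.** Fix $t>0$, and let $\mathcal B(u)$ be the event that the left side of (A-9) has length above $t$. This event does not involve $\beta$. The output $o=Rh_M+\beta$ is tight. Given the network, it has a density bounded by a constant $c_0$. So for every $T>0$,
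$$\Pr\mathcal B(\nabla\ell(o))\le\Pr(|o|>T)+c_0\int_{|y|\le T}\Pr\mathcal B(\nabla\ell(y))\,dy .$$
The integral tends to zero by (A-9) and dominated convergence. For $u=\nabla\ell(o)$ we have $h_i+d=\hat h_i$, so letting $T\to\infty$ proves (9).

For the decoders (7), the bounds (A-8) give constants with $0<\gamma_-\le\gamma\le\gamma_+$, with probability tending to one. If $\nabla\ell$ is $c_1$-Lipschitz with $c_1>0$, then (9) yields
$$L(F(\hat h_i))-L(F(h_i))\le-\hat\eta\gamma\big(1-\tfrac12c_1\hat\eta\gamma\big)|\nabla\ell(o)|^2+o_P(1).$$
Take $\eta_0=1/(c_1\gamma_+)$ and $c=\gamma_-/2$. Finally, $o$ is tight with bounded density and $\nabla\ell\ne0$ almost everywhere, so $1/|\nabla\ell(o)|=O_P(1)$. Hence (2) holds with probability tending to one. $\square$
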